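# A SHORT PROOF OF THE ERROR EXPANSION FOR SMOOTHED DISTRIBUTION FUNCTIONS OF NONSTANDARD MIXTURES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a distribution has known mass points and is otherwise continuous, its distribution function can be estimated by smoothing only the observations that miss those points. Polansky (2005) expanded the mean integrated square error of this estimator for a second-order kernel and a continuous component whose density has a square integrable derivative. We give a short, complete proof of that theorem. An algebraic identity produces the variance reduction term exactly, so the usual expansion of the second moment is not needed. What remains is a single limit for the bias. The argument requires no moments of the data, and its remainder is uniform in the sample size. Two examples illustrate the calculation.

*Keywords:* Bandwidth; Empirical distribution function; Kernel; Mass point; Mean integrated square error

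## 1. INTRODUCTION

Daily rainfall, insurance payments and medical expenses are often exactly zero, while their nonzero values vary over a continuum. Distributions with both a discrete and a continuous part are known as nonstandard mixtures. An estimate of such a distribution function should jump at the mass points and nowhere else, and neither the empirical distribution function nor the ordinary kernel estimate does this.

Polansky (2005) resolved this difficulty for known mass points by combining the two estimates. Theorem 1 of that paper expands the mean integrated square error of the combination. Its proof quotes pointwise expansions for the first and second moments of a kernel estimate, referring to Azzalini (1981) and Bowman, Hall and Prvan (1998). These are then integrated over the real line, although no bound is supplied that would justify integrating their remainders.

We know of no other proof for mixtures, but the continuous case, which goes back to Nadaraya (1964), has been treated in several ways. Tenreiro (2013, 2015), working with boundary kernels on a compact interval, applies Taylor's formula with integral remainder to each of the two moments. Abdous (1993) and Chacón, Monfort and Tenreiro (2014) express the error through characteristic functions. The result closest to our treatment of the variance is Theorem 1 of Oryshchenko (2018). It isolates the variance reduction term exactly when the data have a square integrable density and the kernel is symmetric and square integrable.

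The proof given here rests on one observation. If $T$ is the contribution of a single data point to the estimate, then $T(1-T)$ is easier to handle than $T^2$. It vanishes for a point that is not smoothed, and for a point that is smoothed its integral does not depend on where the point lies. Section 2 defines the estimator and states the theorem. Section 3 contains two examples, which the proof does not use, and Section 4 compares the proof with earlier ones. The whole proof is in the Appendix.

## 2. ESTIMATORS

Let $X_1,\dots,X_n$ be a random sample from
$$F=\alpha F_1+(1-\alpha)F_2,\qquad 0\le\alpha\le1,$$
where $F_1$ is concentrated on a known countable set $A$ and $F_2$ is continuous. Integrals without limits are over $\mathbb R$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$. For a kernel $k$ write
$$\mu_l(k)=\int t^lk(t)\,dt,\qquad K(x)=\int_{-\infty}^xk(t)\,dt.$$
With bandwidth $h>0$, the estimator of Polansky (2005) is
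$$\hat F(x;h)=n^{-1}\sum_{i=1}^nT_i(x),\qquad
T_i(x)=\begin{cases}1(X_i\le x)&\text{if }X_i\in A,\\ K\{(x-X_i)/h\}&\text{if }X_i\notin A.\end{cases}\tag{1}$$
Its accuracy is measured by
$$\operatorname{MISE}(\hat F,F)=\int E\big[\{\hat F(x;h)-F(x)\}^2\big]\,dx.$$

We make two assumptions.

(A1) The kernel satisfies $\int(1+t^2)|k(t)|\,dt<\infty$, $\mu_0(k)=1$ and $\mu_1(k)=0$.

(A2) $F_2$ has a density $F_2'$ that is absolutely continuous on bounded intervals, and $F_2''$ is square integrable.

These cover the setting of Polansky (2005). The kernels considered there, in particular the standard normal density, satisfy (A1). The density $F_2'$ is assumed there to have a finite mean and to be everywhere differentiable with a square integrable derivative. This implies (A2), since a function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). We do not need the finite mean, and $k$ need not be continuous, symmetric or nonnegative.

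*Theorem 1* (Polansky, 2005). Under (A1) and (A2), the estimator in Equation (1) satisfies
$$\operatorname{MISE}(\hat F,F)=n^{-1}\int F(1-F)\,dx-n^{-1}h(1-\alpha)C_1+h^4(1-\alpha)^2C_2/4+o(h^4+n^{-1}h)\tag{2}$$
as $h\to0$, uniformly in $n\ge1$, where
$$C_1=\int K(x)\{1-K(x)\}\,dx,\qquad C_2=\mu_2^2(k)\int\{F_2''(x)\}^2\,dx.$$

The first term in Equation (2) is the error of the empirical distribution function. If it is infinite then so is the left side. Even then, the proof shows that the remaining terms give the integral of the difference between the two pointwise mean square errors.

Denote the mean of the estimator by $m(x)=E\{\hat F(x;h)\}$ and its bias by $b=m-F$. Neither depends on $n$. The proof yields the exact formula
$$\operatorname{MISE}(\hat F,F)=n^{-1}\int m(1-m)\,dx-n^{-1}h(1-\alpha)C_1+\|b\|_2^2.\tag{3}$$
Thus the second term of Equation (2) involves no approximation, and the other two depend only on how close $m$ is to $F$.

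When $\alpha<1$ and $C_1,C_2>0$, the leading terms of Equation (2) are smallest at $h_0=[C_1/\{n(1-\alpha)C_2\}]^{1/3}$. This is the bandwidth that Polansky (2005) estimates by a plug-in method.

## 3. EXAMPLES

In both examples $A=\{0\}$, $\alpha<1$, and $K$ is the standard normal distribution function $\Phi$.

### 3.1 A Normal Component

Take $F_2=\Phi$ and put $s=(1+h^2)^{1/2}$. Then $m(x)=F(x/s)$, so that $\int m(1-m)\,dx=s\int F(1-F)\,dx$. For independent $U\sim G$ and $V\sim H$, Fubini's theorem gives
$$\int\{G(1-H)+H(1-G)\}\,dx=E|U-V|.$$
This evaluates every integral in Equation (3), and we obtain
$$\pi^{1/2}\operatorname{MISE}(\hat F,F)=n^{-1}(1-\alpha)\{s(2^{1/2}\alpha+1-\alpha)-h\}+(1-\alpha)^2\{(4+2h^2)^{1/2}-s-1\}.$$
Here $s=1+O(h^2)$, and the last expression in braces is $h^4/16+O(h^6)$. This agrees with Theorem 1, since $C_1=\pi^{-1/2}$ and $C_2=\pi^{-1/2}/4$. For $\alpha=0$ the formula reduces to the one in Section 3.2 of Chacón, Monfort and Tenreiro (2014).

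### 3.2 A Mass Point on the Boundary

Now let $F_2$ be the standard exponential distribution function. Its density jumps at zero, so (A2) fails. The treatment of the variance in the Appendix needs only the existence of a density, and hence the integrated variance is still
$$n^{-1}\int F(1-F)\,dx-n^{-1}h(1-\alpha)C_1+o(n^{-1}h).$$
The bias behaves differently. For $0<y<1$ and $h\le1$,
$$b(-hy)=(1-\alpha)h\int_0^\infty\Phi(-y-v)e^{-hv}\,dv\ge(1-\alpha)h\,\Phi(-2)/e.$$
Therefore $\|b\|_2^2$ is at least a positive multiple of $h^3$. Assumption (A2) thus cannot be weakened to smoothness away from the mass points.

## 4. DISCUSSION

The simplification lies in the variance. The Taylor series proofs expand $E(T^2)$ separately from $E(T)$. Written out in full, this takes an integration by parts that introduces the auxiliary kernel $2Kk$, an expansion with its own remainder to be integrated, and another integration by parts to recognize $2\int tK(t)k(t)\,dt$ as $C_1$. The difference between $m^2$ and $F^2$ must then be controlled as well. Only the counterpart of this last step survives here. The others are replaced by one linear substitution.

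The Fourier route needs transform formulas for the integrated variance and squared bias, and Parseval-type identities to recover $\int F(1-F)\,dx$, $C_1$ and $C_2$. The formula of Oryshchenko (2018) leaves a second antiderivative of the autocorrelation of the smoothed density to be expanded. Both are stated for distributions with a density and would have to be rederived for the estimator in Equation (1). In the present proof the mass points need no separate calculation, because they contribute nothing to either $b$ or $T(1-T)$.

The individual tools are not new. The variance identity in Equation (8) below is the one behind the inequality of Bhatia and Davis (2000). Integrating over $x$ before taking expectations is the familiar way to find the integrated variance of a kernel density estimate. The case $p=2$ of Equation (6) is also a standard argument in density estimation; see the Appendix of Tsybakov (2009) or Theorem 4.3 of Kabgani and Lotfian (2026). The contribution of this paper is to combine them so that the entire theorem follows from one limit for the bias.

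## APPENDIX

Besides Taylor's formula, Fubini's theorem and dominated convergence, we use two textbook facts for $p=1,2$. The first is Minkowski's inequality, $\|\int g(\cdot,z)\,dz\|_p\le\int\|g(\cdot,z)\|_p\,dz$ for measurable $g\ge0$ (Folland, 1999, Theorem 6.19). The second is continuity of translation: if $g\in L^p(\mathbb R)$, then $\|g(\cdot-s)-g\|_p\to0$ as $s\to0$ (Rudin, 1987, Theorem 9.5).

We begin with the bias. The set $A$ has probability one under $F_1$ and zero under $F_2$. Since $K\{(x-y)/h\}=\int1(y\le x-ht)k(t)\,dt$, Fubini's theorem gives $m(x)=\alpha F_1(x)+(1-\alpha)\int F_2(x-ht)k(t)\,dt$. Hence
$$b(x)=(1-\alpha)\int\{F_2(x-ht)-F_2(x)\}k(t)\,dt.\tag{4}$$
Apply Taylor's formula with integral remainder of order $p=1$ or $p=2$ to the difference in braces. When $p=2$ the linear term integrates to zero, because $\mu_1(k)=0$. In either case
$$(-h)^{-p}b(x)=\int\!\!\int_0^1w_p(t,u)F_2^{(p)}(x-uht)\,du\,dt,\tag{5}$$
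where $w_p(t,u)=(1-\alpha)t^pk(t)(1-u)^{p-1}$. This weight is absolutely integrable by (A1), and its integral is $(1-\alpha)\mu_p(k)/p$. Also $F_2^{(p)}\in L^p(\mathbb R)$, since $F_2'$ is a density and $F_2''$ is square integrable. By Minkowski's inequality,
$$\Big\|(-h)^{-p}b-\frac{(1-\alpha)\mu_p(k)}{p}F_2^{(p)}\Big\|_p\le\int\!\!\int_0^1|w_p(t,u)|\,\big\|F_2^{(p)}(\cdot-uht)-F_2^{(p)}\big\|_p\,du\,dt\longrightarrow0\tag{6}$$
as $h\to0$. The limit holds by dominated convergence, because the norm inside the integral tends to zero and never exceeds $2\|F_2^{(p)}\|_p$. Taking $p=1$ and $p=2$, we find that $\|b\|_1$ and $\|b\|_2$ are finite for every $h$, and that
$$\|b\|_1=o(h),\qquad\|b\|_2^2=h^4(1-\alpha)^2C_2/4+o(h^4).\tag{7}$$

For the variance, write $T=T_1(x)$ and suppress the argument $x$. Since $E(T)=m$,
$$n\operatorname{Var}\{\hat F(x;h)\}=E(T^2)-m^2=m(1-m)-E\{T(1-T)\}.\tag{8}$$
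If $X_1\in A$, then $T$ is an indicator and $T(1-T)=0$. If $X_1\notin A$, which has probability $1-\alpha$, the substitution $x=X_1+hv$ gives $\int T(1-T)\,dx=hC_1$. Consequently
$$\int E\{T(1-T)\}\,dx=h(1-\alpha)C_1.\tag{9}$$
Fubini's theorem applies here because $K(1-K)$ is absolutely integrable: $K$ is bounded, and $\int_{-\infty}^0|K|\,dx+\int_0^\infty|1-K|\,dx\le\int|tk(t)|\,dt$.

Adding the integrated squared bias to the integrated variance given by Equations (8) and (9) proves Equation (3). In that equation,
$$m(1-m)=F(1-F)+b(1-F-m),$$
and $|1-F-m|\le1+\|k\|_1$. Replacing $m(1-m)$ by $F(1-F)$ therefore introduces an error of at most $n^{-1}(1+\|k\|_1)\|b\|_1$. Equation (7) now gives Equation (2), and the remainder is uniform in $n$ because $b$ does not depend on $n$. This proves Theorem 1. ∎
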